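# A Logarithmic Spacing Threshold for Estimating Time-Varying Directed Information in Positive Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive directed information (ADI) measures changing influence by tapering the summands of directed information. The existing guarantee for ensemble ADI presumes an unbiased estimate of each summand. We construct such an estimate for finite-alphabet Markov processes of known order whose transition probabilities vary in time but stay above a known positive bound. On a two-sided record it is exactly unbiased across one change of unknown time and size. In general, its bias is controlled by pairs of nearby changes.

If changes are at least $L$ steps apart, the minimax root-mean-square error for the average directed information over $T$ steps has order $T^{-1/2}+e^{-\Theta(L)}$. The parametric rate therefore survives a complete change of dynamics every $C\log T$ steps for large $C$, and fails for small $C$. When $L/\log T\to\infty$, the time average of the stationary Cramér–Rao bounds is attained. With spacing $C\log T$, an ensemble filter tracks a directed information that has $m$ transitions with cumulative squared error $O((m+1)\log^2T)$. Changes that leave the directed information unaltered are not counted in $m$.

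**Index Terms:** directed information, adaptive directed information, change points, minimax estimation

## 1. Introduction

Who influences whom, and when, often has to be inferred from a single record of a system whose dynamics keep changing. Directed information (DI) [11] measures influence as a sum of conditional mutual informations, one for each time step. Adaptive directed information [15] weights these summands to give a local measure.

Oselio, Sadeghian, Savarese and Hero [16] smooth the summands with an ensemble of filters. Their error bound depends on the number of transitions of the DI, and not on how often the rest of the system changes. It assumes, however, that an unbiased estimate of each summand is given.

That assumption contains the main statistical difficulty. A summand is a nonlinear function of the current and past dynamics, and a stationary stretch of length $L$ determines its dynamics only to within order $L^{-1/2}$. Longer windows mix different dynamics. Smoothing reduces the variance of local estimates, but does not remove these biases.

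In this paper we determine how fast the system can change before its DI becomes harder to estimate than in the stationary case. We consider finite-alphabet Markov processes of known order, with a known positive lower bound on the transition probabilities. For these processes, the critical spacing between changes has order $\log T$. The dynamics may be replaced on the order of $T/\log T$ times, at unknown times, and the average DI can still be estimated at rate $T^{-1/2}$. The estimator does not locate the changes.

The starting point is a small identity. If independent coins have biases $p_t$ that never change twice in a row, then $(p_t-p_{t-1})(p_t-p_{t+1})=0$, so
$$p_t^2=p_{t-1}p_t+p_tp_{t+1}-p_{t-1}p_{t+1}.$$
The right side has an unbiased estimate wherever the changes fall. DI presents three further obstacles: it is not a polynomial, it depends on the whole past, and the observations are dependent. We overcome them by estimating the old dynamics backward in time and the new dynamics forward in time. The two estimates are joined by correction terms that have zero conditional mean in both directions.

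Sec. 2 reviews earlier work, Sec. 3 states the results, Sec. 4 gives examples, and Sec. 5 concludes. The proofs are in the appendices.

## 2. Related Work

DI estimation under stationarity has been studied for finite alphabets [7], [8] and for Gaussian processes [22]. A component of a Markov process need not be Markov, so estimators that truncate its past are generally biased [18]. We estimate the untruncated quantity. Schamberg and Coleman [17] study a different, sample-path measure of influence, with errors controlled by prediction regret.

Mies [12] estimates integrated nonlinear functions of moments at rate $T^{-1/2}$, for a broad class of nonstationary real-valued series. That method requires a causal pilot estimate with cumulative squared error $o_P(\sqrt T)$. In the worst case this allows only $o(\sqrt T)$ jumps of constant size. Our model is narrower, but allows order $T/\log T$ separated jumps and needs no consistent pilot.

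Closest in spirit are the difference-based variance estimators of Müller and Stadtmüller [13] and Hao, Niu and Xiao [5], and the autocovariance statistics of [10]. These quadratic forms cancel a piecewise constant mean whose changes are separated. The identity above is a local version of that cancellation.

Several tools are borrowed. Simulating an analytic function with an exponentially decaying number of coin tosses is due to Nacu and Peres [14]. We prove a real-valued variant that remains stable when the coins vary in time, using classical lemniscate expansions [19]. The complex contraction argument for hidden Markov entropy follows Han and Marcus [4], and the lower bounds use moment matching as in [9]. The ensemble combines fixed share [6], Catoni's quadratic substitute for the exponential [2], and interleaving to handle delay [21].

## 3. ADI Estimation under Frequent Change

### 3.1. Model and Definitions

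There are $N$ entities with finite alphabets, and $X$ and $Y$ are two of them. Let $W_t\in\mathcal W$ collect all $N$ symbols at time $t$, and put $d=|\mathcal W|$. Fix an order $k\ge1$ and call $S_t=W_{t-k+1:t}$ the *state*.

A *kernel* is an array $P(a,b)$, with $a\in\mathcal W^k$ and $b\in\mathcal W$, whose rows sum to one. For $0<\epsilon<1/d$, let $\mathcal P_\epsilon$ be the set of kernels with all entries at least $\epsilon$. A *path* in $\mathcal P_\epsilon$ is a deterministic sequence $\mathbf P=(P_t)_{t\in\mathbb Z}$ of such kernels. It determines a unique process with
$$\Pr(W_t=b\mid W_{<t})=P_t(S_{t-1},b).$$
We observe $W_{1:T}$, where $T\ge2$. The values $k$ and $\epsilon$ are known, and the path is unknown. Put $\delta_t=\max_{a,b}|P_t(a,b)-P_{t-1}(a,b)|$. A *change* is a time with $\delta_t>0$.

The DI summand, its infinite-past version, and the ADI with taper $g$ are
$$i_t=I(X_{1:t};Y_t\mid Y_{1:t-1}),\qquad i_t^\infty=I(X_{\le t};Y_t\mid Y_{<t}),\qquad \mathrm{ADI}_g=\sum_{t=1}^Tg_ti_t.$$
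The uniform taper gives the average DI, $\theta_T=T^{-1}\sum_ti_t$. For the stationary chain with kernel $P$, let $\pi_P$ be the law of the state and $F(P)$ the DI rate.

In the theorems, $C,c>0$ and $\rho\in(0,1)$ depend only on $d$, $k$ and $\epsilon$. Their values may differ between occurrences. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm.

### 3.2. Estimating the Summands

**Theorem 1.** *There are statistics $\hat\imath_t$, each the same function of the shifted record $(W_{t+u})_{u\in\mathbb Z}$, and truncations $\hat\imath_t^{(r)}$ depending only on $W_{t-r:t+r}$, such that for every path in $\mathcal P_\epsilon$,*
$$\|\hat\imath_t-\hat\imath_t^{(r)}\|_2\le C\rho^r,\qquad |\mathrm{Cov}(\hat\imath_t,\hat\imath_u)|\le C\rho^{|t-u|},\tag{1}$$
$$|\mathbb E\hat\imath_t-i_t^\infty|\le C\sum_{s<s'}\delta_s\delta_{s'}\,\rho^{|s-t|+|s'-t|}.\tag{2}$$
*Moreover, $|i_t-i_t^\infty|\le C\rho^t$ for $t\ge1$.*

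The sum in (2) has no terms with $s=s'$. A single change of any size therefore causes no bias, even at the change itself or during the transient after it. The proof is in Appendix A.

### 3.3. Minimax Rates and Efficiency

For the finite record, put $r_t=\min(t-1,T-t)$ and
$$\widehat{\mathrm{ADI}}_g=\sum_{t=1}^Tg_t\,\hat\imath_t^{(r_t)}.$$
Let $\beta_t$ be the sum in (2) restricted to $1<s<s'\le T$.

**Theorem 2.** *(a) For every taper and every path in $\mathcal P_\epsilon$,*
$$\|\widehat{\mathrm{ADI}}_g-\mathrm{ADI}_g\|_2\le C\Big(\sum_tg_t^2\Big)^{1/2}+C\sum_t|g_t|\beta_t.$$

*(b) Suppose the alphabets of $X$ and $Y$ each have at least two letters. The minimax root-mean-square error for $\theta_T$ satisfies the following bounds.*

| Paths in $\mathcal P_\epsilon$ with | Lower bound | Upper bound |
|---|---|---|
| changes at least $L$ apart | $c(T^{-1/2}+e^{-CL})$ | $C(T^{-1/2}+e^{-cL})$ |
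| at most $M\le T$ changes | $c(T^{-1/2}+M/T)$ | $C(T^{-1/2}+M/T)$ |
| $\delta_t\le\delta\le1$ for all $t$ | $c(T^{-1/2}+\delta^2)$ | $C(T^{-1/2}+\delta^2)$ |

*The estimator $\widehat{\mathrm{ADI}}_g$ with $g_t=1/T$ attains all three upper bounds without knowing $L$, $M$ or $\delta$.*

The first row gives the logarithmic threshold. The second shows that separation matters: without it, the parametric rate tolerates only order $\sqrt T$ changes. With $\delta=T^{-\alpha}$, the third gives the threshold $\alpha=1/4$, familiar from variance estimation in regression [20]. The proof is in Appendix B.

Just above the logarithmic threshold, the changes do not increase the leading constant either. Define
$$f_P(a,b)=\frac{\partial_{ab}F(P)-\sum_{b'}P(a,b')\,\partial_{ab'}F(P)}{\pi_P(a)},\qquad \sigma^2(P)=\mathbb E_Pf_P(S_0,W_1)^2,$$
where $F$ is extended to positive arrays by normalizing rows. The function $f_P$ has conditional mean zero, and its covariance with a score $\dot P/P$ is the derivative of $F$ in direction $\dot P$. Thus $\sigma^2(P)$ is the asymptotic Cramér–Rao bound for the DI rate of the stationary chain.

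**Theorem 3.** *Given a sequence $L_T$ with $L_T/\log T\to\infty$, there are estimators $\tilde\theta_T$ based on $W_{1:T}$ such that*
$$\Big\|\tilde\theta_T-\theta_T-\frac1T\sum_{t=1}^Tf_{P_t}(S_{t-1},W_t)\Big\|_2=o(T^{-1/2}),$$
$$T\,\mathbb E(\tilde\theta_T-\theta_T)^2=\frac1T\sum_{t=1}^T\sigma^2(P_t)+o(1),$$
*uniformly over paths in $\mathcal P_\epsilon$ whose changes are at least $L_T$ apart.*

The proof is in Appendix C.

### 3.4. Tracking with an Ensemble

Take $D=\lceil C\log T\rceil$ and $y_t=\hat\imath_t^{(D)}$. For times $t>D$, keep a separate weight vector for each residue class modulo $3D$. Each vector is initially the uniform distribution on a grid of $T+1$ equally spaced levels $z\in[0,\log d]$.

The forecast $A_t$ is the weighted mean of the levels in the class of $t$, and $A_t=0$ for $t\le D$. When $y_t$ becomes available, multiply the weight of $z$ in that class by
$$q_t(z)=1+x+x^2-\gamma^2v(z-A_t)^2,\qquad x=\gamma(z-A_t)(y_t-A_t).$$
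Here $v$ is a large constant and $\gamma=1/(12v)$. Then redistribute a fraction $1/T$ of each weight uniformly over the grid. The forecast uses only $W_{1:t-1}$.

**Theorem 4.** *For every path in $\mathcal P_\epsilon$ and every deterministic sequence $z_t\in[0,\log d]$ with at most $m$ transitions,*
$$\mathbb E\sum_{t=1}^T(A_t-i_t)^2\le C\Big[(m+1)\log^2T+\sum_t(z_t-i_t)^2+\sum_t\beta_t^2\Big].$$
*In particular, if changes are at least $C\log T$ apart and $i_t$ has $m$ transitions, the error is $O((m+1)\log^2T)$.*

The proof is in Appendix D. For comparison, the bound in [16] has order $\sqrt{mT\log T}$ after tuning and assumes unbiased inputs. Tracking a mean observed directly in noise already costs order $m\log(T/m)$ [3].

The upper bounds use only the regularity established in Lemma A.1. They therefore hold, with the corresponding statistics, for causally conditioned DI, for the adaptive mutual information of [16], and for the local rate $F(P_t)$ in place of $i_t$. The local rate has no transients after a change.

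## 4. Examples

### 4.1. A Coupling That Changes Sign

Let $\mathrm{sg}$ be $+1$ on the first letter of an alphabet, $-1$ on the second, and $0$ on the rest. Let all entities other than $Y$ be independent and uniform at every step. Given these and the past, draw $Y_t=y$ with probability
$$\frac{1+x_t\,\mathrm{sg}(X_{t-1})\,\mathrm{sg}(y)}{|\mathcal Y|},\qquad |x_t|\le\bar x:=1-d\epsilon.\tag{3}$$
These kernels lie in $\mathcal P_\epsilon$. The process $Y$ alone is i.i.d. uniform, so for $t\ge2$ we have $i_t=h(x_t)$, where
$$h(x)=\frac{2}{|\mathcal X||\mathcal Y|}\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big].$$

Suppose $|x_t|$ is constant and its sign flips at unknown times at least $C\log T$ apart. Theorem 4 gives cumulative error $O(\log^2T)$, although there may be order $T/\log T$ flips. If the sign is instead redrawn at random at every step, the record has exactly the law of a system with no interaction.

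### 4.2. Irregular Changes

A strict minimum spacing is not required. Summing over $t$ gives, with a larger $\rho<1$,
$$\frac1T\sum_t\beta_t\le\frac CT\sum_{1<s<s'\le T}\rho^{s'-s}\delta_s\delta_{s'}.\tag{4}$$
Suppose the path is drawn in advance, with a change at each time independently with probability $\lambda$. Bound each $\delta_s$ by the indicator of a change. The right side of (4) then has mean $O(\lambda^2)$ and, by bounded differences, variance $O(1/T)$. The error for the realized $\theta_T$ is thus $O(T^{-1/2}+\lambda^2)$, which allows order $T^{3/4}$ randomly placed changes at the parametric rate.

## 5. Conclusion

For uniformly positive finite-alphabet Markov processes, the average DI can be estimated at the stationary rate while the dynamics change far too quickly to be learned to that accuracy. The critical spacing has order $\log T$.

The constants in our construction grow rapidly with $d$, $k$ and $1/\epsilon$, and we do not claim that it is practical as it stands. We have not determined the constant in the threshold. Continuous alphabets, including the Gaussian model of [16], are not covered.

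## Appendix A. Proof of Theorem 1

We prove three lemmas and a proposition. Two elementary facts are used throughout.

*Mixing.* From any state, every state has probability at least $\epsilon^k$ after $k$ steps. Doeblin's coupling gives:

**(M)** If two paths in $\mathcal P_\epsilon$ agree after time $t$, the law of $W_{\ge t+n}$ given $W_{\le t}$ under the first has density $1+O(\rho^n)$ with respect to the law of $W_{\ge t+n}$ under the second.

Suppose $U$ and $V$ depend on sets of times at distance $n$, each a union of at most two intervals. Applying (M) at each gap between the sets gives
$$|\mathrm{Cov}(U,V)|\le C\rho^n\|U\|_2\|V\|_2.\tag{5}$$

*Reversal.* Read backward, the process is Markov of order $k$, with transition probabilities at least $\epsilon^{k+1}$. If $P_u=P$ for all $u\le t$, every backward step from $S_t$ uses one kernel $P^\leftarrow$. The map $P\mapsto P^\leftarrow$ is a rational involution of the positive kernels.

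Let $\Omega(\epsilon,\eta)$ be the convex set of complex kernels within entrywise distance $\eta$ of $\mathcal P_\epsilon$. In the next two definitions, constants may depend on the object being defined.

- A functional $\Phi$ of paths in $\mathcal P_\epsilon$ is *$\epsilon$-regular* if $\Phi=\sum_{r\ge0}\Phi_r$, where for some $\eta>0$ each $\Phi_r$ is holomorphic in $(P_{-r},\dots,P_r)\in\Omega(\epsilon,\eta)^{2r+1}$ and bounded there by $C\rho^r$.
- A statistic $\chi$ is *$\epsilon$-local* if there are functions $\chi^{(r)}$ of $W_{-r:r}$ with $\|\chi-\chi^{(r)}\|_2\le C\rho^r$ under every path in $\mathcal P_\epsilon$.

Write $\chi_t$ for the shift of $\chi$ to time $t$. By (5), the shifts of a local statistic have exponentially decaying covariances.

**Lemma A.1.** *(a) If $\chi$ is $\epsilon$-local, then $\mathbf P\mapsto\mathbb E_{\mathbf P}\chi$ is $\epsilon$-regular. (b) For every $\epsilon$, the functional $i_0^\infty$ is $\epsilon$-regular and $|i_t-i_t^\infty|\le C\rho^t$.*

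*Proof.* The set $\mathcal P_\epsilon$ has nonempty interior among real kernels. Hence each kernel in $\Omega(\epsilon,\eta)$ is an affine combination of members of $\mathcal P_\epsilon$, with complex coefficients of total modulus at most $1+C\eta$. For a function affine in each of $n$ kernels, the supremum over $\Omega(\epsilon,\eta)^n$ is therefore at most $(1+C\eta)^n$ times the supremum over $\mathcal P_\epsilon^n$.

(a) Let $\mathbb E^r$ denote expectation after replacing $P_t$ by the uniform kernel for $t<-2r$. Then $\mathbb E^r\chi^{(r)}$ is affine in each of $P_{-2r},\dots,P_r$. By (M), it is within $C\rho^r$ of $\mathbb E\chi$ on real paths. Its successive differences are thus $O(\rho^r(1+C\eta)^{3r})$ on complex paths. Choose $\eta$ small and reindex.

(b) We have
$$i_0^\infty=H(Y_0\mid Y_{<0})-H(X_0,Y_0\mid X_{<0},Y_{<0})+H(X_0\mid X_{<0},Y_{<0}).$$
It suffices to treat $H(U_0\mid V_{<0})$ for collections of entities $U$ and $V$.

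Cut the negative times into blocks of length $k$. Let $x$ be the vector of log posterior probabilities of the unobserved part of a block, given $V$ up to the end of that block. Take $x$ modulo constants, with norm $\max_{a,b}|x_a-x_b|$. The update to the next block is
$$\Gamma(x)_b=\log\sum_ae^{x_a}m(a,b),$$
where $m(a,b)$ is a product of $k$ kernel entries selected by the observed symbols.

For real kernels, $m(a,b)\in[\epsilon^k,1]$, so $\Gamma$ takes values in the real ball $\mathcal K$ of radius $k\log(1/\epsilon)$. On $\mathcal K$ its Jacobian is a stochastic matrix with entries bounded below. It is therefore a strict contraction in our norm, also on complex vectors. By compactness, for small $\eta$ the map $\Gamma$ is holomorphic and uniformly contracting on a small convex complex neighborhood of $\mathcal K$. After decreasing $\eta$ again, it maps that neighborhood into itself.

Run the filter through the last $r$ blocks from $x=0$, and let $\xi_r$ be minus the logarithm of the resulting probability of $U_0$. For real kernels that probability is at least $\epsilon$. If the neighborhoods were chosen small enough, $\xi_r$ is thus bounded and holomorphic in the kernels, with $|\xi_{r+1}-\xi_r|\le C\rho^r$.

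For real kernels, contraction also puts $\xi_r$ within $C\rho^r$ of $-\log\Pr(U_0\mid V_{-n:-1})$ for all $(r+2)k\le n\le\infty$. This proves the bound on $i_t-i_t^\infty$. Regularity follows from the argument of (a), holding fixed the complex kernels inside $\xi_r$. The bounds are uniform in those kernels. ∎

**Lemma A.2.** *If $B$ is $\epsilon$-regular and vanishes on paths with at most one change, then*
$$|B(\mathbf P)|\le C\sum_{s<s'}\delta_s\delta_{s'}\rho^{|s|+|s'|}.$$

*Proof.* Let $B[p,q]$ be the value at the path that agrees with $\mathbf P$ on $[p,q]$, equals $P_p$ before, and equals $P_q$ after. Then $B[p,p]=B[p,p+1]=0$. For $s<s'$ put
$$\square(s,s')=B[s-1,s']-B[s,s']-B[s-1,s'-1]+B[s,s'-1].$$
Induction on $q-p$ gives $B[p,q]=\sum_{p<s<s'\le q}\square(s,s')$.

The four paths in $\square(s,s')$ form a parallelogram with sides $(P_{s-1}-P_s)\mathbf 1\{t<s\}$ and $(P_{s'}-P_{s'-1})\mathbf 1\{t\ge s'\}$. By Cauchy's estimate for a mixed second derivative, the $r$th term in the expansion of $B$ contributes at most $C\rho^r\delta_s\delta_{s'}$. It contributes nothing unless $[-r,r]$ meets the supports of both sides, which forces $r\ge\max(|s|,|s'|)$. Sum over $r$, replace $\rho$ by $\sqrt\rho$, and let $p\to-\infty$ and $q\to\infty$. ∎

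The next lemma estimates analytic functions of a constant kernel. Its moment bounds also hold when the kernel varies.

**Lemma A.3.** *Fix a complex neighborhood of the box $[\epsilon,1]^{\mathcal W^k\times\mathcal W}$. There are polynomials $e_\alpha$, linear functionals $\Lambda_\alpha$ and statistics $\hat e_\alpha$, with polynomially many indices of each size $|\alpha|$, such that:*

*(i) Every bounded holomorphic $f$ on the neighborhood satisfies $f=\sum_\alpha\Lambda_\alpha(f)e_\alpha$, uniformly on a fixed smaller neighborhood. Here $|\Lambda_\alpha(f)|\le C4^{-|\alpha|}\sup|f|$, and $|e_\alpha|\le1$ on the box.*

*(ii) The statistic $\hat e_\alpha$ reads $S_0,W_1,W_2,\dots$ up to a stopping time $\tau_\alpha$. Under every path in $\mathcal P_\epsilon$, conditionally on $W_{\le0}$,*
$$\|\hat e_\alpha\mathbf 1\{\tau_\alpha\ge r\}\|_2\le C3^{|\alpha|}\rho^r\qquad(r\ge0).$$

*(iii) If $P_t=P$ for all $t\ge1$, then $\mathbb E[\hat e_\alpha\mid W_{\le0}]=e_\alpha(P)$.*

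*Proof.* Take a thin ellipse with foci $\epsilon$ and $1$. Let $Q$ be the Chebyshev polynomial of degree $q$, rescaled to $[\epsilon,1]$. Then $|Q|\le1$ on that interval, and $|Q|\ge4$ on the ellipse for large $q$. Write $(Q(z)-Q(x))/(z-x)=\sum_{j<q}p_j(z)x^j$. For $z$ on the ellipse and $|Q(x)|\le2$,
$$\frac1{z-x}=\sum_{j<q}\sum_{n\ge0}\frac{p_j(z)}{Q(z)^{n+1}}\,x^jQ(x)^n.$$
Insert this in Cauchy's formula in each coordinate. This proves (i), with
$$e_\alpha(x)=\prod_{a,b}x_{ab}^{j_{ab}}Q(x_{ab})^{n_{ab}},\qquad|\alpha|=\sum_{a,b}n_{ab}.$$

To *toss the coin* $(a,b)$, wait until the state is $a$ and record whether the next symbol is $b$. Estimate a factor $x_{ab}$ by one toss. Estimate a factor $Q(x_{ab})$ from $n_0$ tosses with $n_1$ successes, replacing each power $x^j$ by $\binom{n_1}j/\binom{n_0}j$. Treat the factors one after another, using fresh tosses, and let $\hat e_\alpha$ be the product. The strong Markov property gives (iii).

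Under any path, each toss has conditional success probability at least $\epsilon$. As $n_0\to\infty$, Chebyshev's inequality for martingales puts $n_1/n_0$ within $o(1)$ of $[\epsilon,1]$ with probability $1-o(1)$, uniformly. The estimate of $Q$ is bounded and equals $Q(n_1/n_0)+O(1/n_0)$. For a large fixed $n_0$, its conditional fourth moment is therefore at most $16$. Hence $\|\hat e_\alpha\|_4\le2^{|\alpha|}$.

The waiting times have uniformly geometric conditional tails, so $\mathbb Ee^{c\tau_\alpha}\le2^{|\alpha|+1}$ for small $c$. Hölder's and Markov's inequalities give (ii). ∎

In particular, $\sum_\alpha\Lambda_\alpha(f)\hat e_\alpha$ is unbiased for $f(P)$ on constant paths. It is $\epsilon$-local, as is seen by dropping the terms with $\tau_\alpha\ge r$.

It remains to correct the bias at a change. Consider the path equal to $P$ for $t<s$ and to $P'$ for $t\ge s$. Write $\mathbb E_s$ for its expectation and $B_s(P,P')$ for the value of a functional $B$ there. Put $\epsilon_1=\epsilon^{k+1}$ and $\epsilon_2=(\epsilon_1/d)^{k+1}$.

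**Proposition A.4.** *Let $B$ be $\epsilon_2$-regular and vanish on constant paths. For every integer $\ell\ge1$ there is an $\epsilon$-local statistic $\zeta^\ell$ such that, for all $s$ and all $P,P'\in\mathcal P_\epsilon$,*
$$\mathbb E_s\zeta^\ell=\sum_{j=s}^{s+\ell-1}B_j(P,P').\tag{6}$$
*Also, $\sum_u|\mathrm{Cov}(\zeta_t^\ell,\zeta_u^\ell)|$ is bounded uniformly in $t$, $\ell$ and the path in $\mathcal P_\epsilon$.*

*Proof.* In Steps 1 and 2, the objects depend holomorphically on $(P,P')$ in a small complex neighborhood of $\mathcal P_{\epsilon_2}^2$. All bounds hold there, uniformly in $\ell$. Write $\pi=\pi_P$.

*Step 1: a correction that uses $P$ and $P'$.* By the identity theorem, $B$ vanishes on complex constant paths. Regularity then gives $B_j=O(\rho^{|j|})$. Integrating the derivative of $B_j(\cdot,P')$ from $P'$ to $P$, we obtain
$$B_j(P,P')=\sum_{a,b}\pi(a)K_j(a,b)\,(P-P')(a,b),\qquad K_j=O(\rho^{|j|}).$$
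Define
$$R_t[K]=K(S_{t-1},W_t)-\sum_bP'(S_{t-1},b)K(S_{t-1},b),\qquad\Delta_j=R_{j-\ell}[K_j]-R_j[K_j].$$
The chain is stationary before the change, so $\mathbb E_sR_t[K_j]=B_j\mathbf 1\{t<s\}$. Thus $\sum_j\Delta_j$ has the mean required in (6).

*Step 2: centering in both directions.* Define operators on functions of the state by
$$\mathsf Af(a)=\mathbb E_P[f(S_{-1})\mid S_0=a],\qquad\mathsf Tf(a)=\mathbb E_{P'}[f(S_k)\mid S_0=a].$$
For real kernels, $\mathsf A^k$ and $\mathsf A^k\mathsf T$ are positive stochastic matrices. Hence $\mathsf A^n-\mathbf 1\pi=(\mathsf A-\mathbf 1\pi)^n=O(\rho^n)$, and both $I-\mathsf A$ and $I-\mathsf A^k\mathsf T$ are invertible modulo constants. By compactness these properties persist for nearby complex kernels.

Put
$$\nu_j=\mathbb E_P[\Delta_j\mid S_j=\cdot\,]=(\mathsf A^\ell-I)\,\mathbb E_P[R_0[K_j]\mid S_0=\cdot\,],\qquad\phi_v=\sum_{j\le v}\mathsf A^{v-j}\nu_j.$$
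Since $\pi\nu_j=0$ and $\nu_j=O(\rho^{|j|})$, we have $\pi\phi_v=0$ and $\phi_v=O(\rho^{|v|})$. Solve
$$(I-\mathsf A)(I-\mathsf A^k\mathsf T)\psi_v=\phi_v,\qquad\psi_v=O(\rho^{|v|}).$$
A solution modulo constants is an exact solution, because both sides have $\pi$-mean zero.

Let $G_t[\psi]=\psi(S_t)-\mathsf T\psi(S_{t-k})$, and set
$$J_v=G_v[\psi_v]-G_{v-1}[\psi_v],\qquad Z_v=\Delta_v+J_{v-1}-J_v.$$
Then $Z_v=O(\rho^{|v|})$ and $\sum_vZ_v=\sum_v\Delta_v$. With $v^-=v-\ell-k-1$, the variable $Z_v$ is a function of $S_{v^-},\dots,S_v$, and
$$\mathbb E_{P'}[Z_v\mid S_{v^-}]=0\quad\text{for every value of }P,\tag{7}$$
$$\mathbb E_P[Z_v\mid S_v]=0\quad\text{for every value of }P'.\tag{8}$$
Identity (7) holds because every $R$ and $G$ term is centered given its initial state under $P'$. For (8), the choice of $\psi_v$ gives $\mathbb E_P[J_v\mid S_v]=\phi_v$, so the left side is $\nu_v+\mathsf A\phi_{v-1}-\phi_v=0$.

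*Step 3: removing the unknown kernels.* For arrays $x,y$ with entries in $[\epsilon_1,1]$, let $P$ be the reversal of the row normalization of $x$, and let $P'$ be the row normalization of $y$. Both lie in $\mathcal P_{\epsilon_2}$. Thus $Z_v$ is holomorphic in $(x,y)$ near a product of boxes. The true arguments are $x=P^\leftarrow$ and $y=P'$.

Apply Lemma A.3 with $\epsilon_1$. Let $\hat e^-_\alpha$ read backward from $S_{v^-}$, and let $\hat e^+_{\alpha'}$ read forward from $S_v$. Define
$$\hat Z_v=\sum_{\alpha,\alpha'}(\Lambda^x_\alpha\Lambda^y_{\alpha'}Z_v)\,\hat e^-_\alpha\,\hat e^+_{\alpha'},\qquad\zeta^\ell=\sum_v\hat Z_v.$$
These depend on the data alone.

The two readings are independent given $S_{v^-},\dots,S_v$. By Lemma A.3, the series converges absolutely in $L^2$. Dropping the terms in which $|v|$ or a stopping time reaches $r$ costs $O(\rho^r)$. The remaining terms use only times within $2r+O(k)$ of $\{-\ell,0\}$. This proves locality. With (5), it bounds the covariance at lag $u$ by $C\rho^{\min(|u|,|u-\ell|,|u+\ell|)}$, which is summable uniformly in $\ell$.

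We claim that $\mathbb E_s\hat Z_v=\mathbb E_sZ_v$, where $Z_v$ is evaluated at the true kernels. There are three cases.

- If $v^-<s\le v+1$, each reading sees a constant kernel. The claim follows from Lemma A.3(iii) and conditional independence.
- If $s\le v^-$, the forward reading sees only $P'$. Conditioning on $W_{\le v}$ turns $\hat Z_v$ into $\sum_\alpha\hat e^-_\alpha\Lambda^x_\alpha Z_v(\cdot,P')$. By (7) and linearity of $\Lambda_\alpha^x$, every term has mean zero given $W_{\le v^-}$. So does $Z_v$.
- If $s>v+1$, the backward reading sees only $P^\leftarrow$. Averaging over it leaves $\sum_{\alpha'}\hat e^+_{\alpha'}\Lambda^y_{\alpha'}Z_v(P^\leftarrow,\cdot)$. By (8), every term has mean zero given $(S_v,W_{>v})$. So does $Z_v$.

Summing over $v$ proves (6). ∎

To finish the proof of Theorem 1, apply Lemma A.3 with $\epsilon_2$ to $F$, which is holomorphic near the box by Lemma A.1(b). This gives an $\epsilon_2$-local statistic $\chi$ that is unbiased on constant paths. By Lemma A.1, $B=i_0^\infty-\mathbb E\chi$ satisfies the hypotheses of Proposition A.4.

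Set $\hat\imath_0=\chi+\zeta^1$. This statistic is $\epsilon$-local, which gives (1). Its bias is regular and, by (6), vanishes on every path with at most one change. Lemma A.2 gives (2). ∎

## Appendix B. Proof of Theorem 2

*Upper bounds.* By (1), $\mathrm{Var}\sum_tg_t\hat\imath_t\le C\sum_tg_t^2$. Three errors remain at time $t$ besides $C\beta_t$: truncation, the difference $i_t-i_t^\infty$, and the terms of (2) omitted from $\beta_t$. Each is $O(\rho^{r_t})$. Since $\sum_t|g_t|\rho^{r_t}\le C(\sum_tg_t^2)^{1/2}$, part (a) follows.

If changes are at least $L$ apart, one member of each pair is at least $L/2$ from $t$, so $\beta_t\le C\rho^{L/2}$. The other two upper bounds follow from (4).

*Lower bounds.* Use model (3), in which a record has probability
$$d^{-T}\prod_{t=2}^T\big(1+x_t\,\mathrm{sg}(X_{t-1})\,\mathrm{sg}(Y_t)\big).\tag{9}$$
The constant choices $\bar x/2$ and $\bar x/2+cT^{-1/2}$ have bounded relative entropy, and their values of $\theta_T$ differ by order $T^{-1/2}$. Le Cam's two-point bound gives the term $cT^{-1/2}$ in every row.

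For the other terms, suppose two priors give the same law of the record, while their means of $\theta_T$ differ by $\Delta$. Any estimator has the same mean under both. Its bias is therefore at least $\Delta/2$ on some path.

For the first row, take an even $K$ with $L<K\le L+2$. Give the point $\bar xj/K$ mass $2^{1-K}\binom Kj$. The even and the odd $j\in\{0,\dots,K\}$ define two probability measures with the same moments of order less than $K$. Hold $x_t$ constant on blocks of length $L$, drawing the block values independently from one of these measures. Since (9) has degree at most $L$ in each block value, both priors give the same law of the record.

For even $K$ we have $h^{(K)}\ge c(K-2)!$ on $[0,\bar x]$. By the mean value theorem for finite differences, the two means of $h$ differ by at least
$$c\,2^{1-K}(\bar x/K)^K(K-2)!\ge e^{-CL}.$$

For the second row, compare $x_t\equiv0$ with independent fair signs $x_t=\pm\bar x$ at times $2,\dots,M$, and $x_t=0$ elsewhere. For the third, compare $x_t\equiv0$ with independent fair signs $x_t=\pm\bar x\delta$ at all times. In both cases the laws agree by (9). Since $h(x)\ge cx^2$, the gaps are at least $c(M-1)/T$ and $c\delta^2$. ∎

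## Appendix C. Proof of Theorem 3

For a local statistic under a constant path $P$, define the seminorm $[\chi]_P$ by $[\chi]_P^2=\sum_u\mathrm{Cov}(\chi_0,\chi_u)$. Regard $f_P$ as the statistic $f_P(S_{-1},W_0)$. Fix $\kappa\in(0,1)$. Constants $C_\kappa$ may depend on $\kappa$, while $C$ does not.

*Step 1: a nearly efficient statistic on constant paths.* By Lemma A.3(i), write $F=F_1+F_2$, where $F_1$ is a polynomial and $|F_2|\le\kappa$ on a fixed complex neighborhood of the box for $\epsilon_2$. Lemma A.3, applied on that neighborhood, gives an $\epsilon_2$-local unbiased estimate $\chi''$ of $F_2$ with $[\chi'']_P\le C\kappa$. Cauchy's estimate gives $|\nabla F_2|\le C\kappa$.

Write $F_1(x)=\tilde F_1(x,\dots,x)$, with $\tilde F_1$ symmetric and affine in each of $p$ arguments. For each state $a$, list the symbols that follow the visits to $a$ at times $0,1,\dots$. Under a constant path these lists are independent, with i.i.d. entries of law $P(a,\cdot)$ [1]. Let row $a$ of $\hat P^j$ be the empirical law of the $j$th group of $n$ entries.

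Then $\chi'=\tilde F_1(\hat P^1,\dots,\hat P^p)$ is bounded, $\epsilon_2$-local and unbiased for $F_1(P)$. With $\bar P$ the average of the $\hat P^j$,
$$\chi'=F_1(P)+\langle\nabla F_1(P),\bar P-P\rangle+\xi,\qquad\|\xi\|_4\le C_\kappa/n.$$
For $r\ge C_\kappa n$, the reading time exceeds $r$ with probability at most $\rho^r$. Thus (5) gives $[\xi]_P^2\le C_\kappa/n$.

Sum the linear term over shifts. Apart from boundary terms bounded in $L^2$, the transition from $a=S_{t-1}$ to $b=W_t$ contributes
$$\omega_t\Big(\partial_{ab}F_1-\sum_{b'}P(a,b')\,\partial_{ab'}F_1\Big),$$
where $pn\,\omega_t$ counts the shifts that use this transition. That count is the sum of the preceding $pn$ return times to $a$. Given $S_{t-1}=a$, these are i.i.d. with mean $1/\pi_P(a)$ and bounded variance. So $\omega_t$ is determined by the past and is within $Cn^{-1/2}$ of $1/\pi_P(a)$ in $L^2$.

After subtracting $f_P(S_{t-1},W_t)$, the contributions are martingale differences of norm at most $C(\kappa+n^{-1/2})$. For large $n$, the statistic $\chi=\chi'+\chi''$ therefore satisfies $[\chi-f_P]_P\le C\kappa$ for all $P\in\mathcal P_\epsilon$.

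*Step 2: a correction with small variance.* Apply Proposition A.4 to $B=i_0^\infty-\mathbb E\chi$. Its covariance bound is uniform in $\ell$, so we can fix $\ell$ with $[\zeta^\ell/\ell]_P\le\kappa$ for all $P\in\mathcal P_\epsilon$. Put $\chi^*=\chi+\zeta^\ell/\ell$. The functional $B^*=i_0^\infty-\mathbb E\chi^*$ is regular and vanishes on constant paths. By (6),
$$B_s^*=B_s-\frac1\ell\sum_{j=s}^{s+\ell-1}B_j,\qquad\text{so}\qquad\sum_{s\in\mathbb Z}B_s^*=0.\tag{10}$$

*Step 3: many changes.* We may assume $L=L_T\le T$. In this step, $\rho$ and the implied constants may depend on $\kappa$.

At most one change lies at distance less than $L/2$ from $t$. Regularity gives
$$i_t^\infty-\mathbb E\chi_t^*=\sum_{|s-t|<L/2}B^*_{s-t}(P_{s-1},P_s)+O(\rho^{L/2}).$$
Sum over $1\le t\le T$. By (10), a change farther than $L/2$ from both ends contributes $O(\rho^{L/2})$. The boundedly many others contribute $O(1)$. The total bias is $O(1+T\rho^{L/2})=O(1)$.

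Let $\Xi_t=\chi_t^*-f_{P_t}(S_{t-1},W_t)$. Its covariances decay exponentially. If $t$ is farther than $\sqrt L$ from every change and from both ends, locality and (M) give
$$\sum_{u=1}^T\mathrm{Cov}(\Xi_t,\Xi_u)=[\chi^*-f_{P_t}]_{P_t}^2+o(1).$$
Only $O(T/\sqrt L)$ other times occur. Hence $T^{-1}\mathrm{Var}\sum_t\Xi_t\le C\kappa^2+o(1)$, uniformly over the paths.

Truncating $\chi_t^*$ at radius $r_t$ and replacing $i_t^\infty$ by $i_t$ change the sums by $O(1)$ in $L^2$. Let $\tilde\theta_T$ be the average of the truncated statistics, and let $\kappa\to0$ slowly enough with $T$. This proves the expansion.

Finally, the terms $f_{P_t}(S_{t-1},W_t)$ are martingale differences. By (M), their second moments differ from $\sigma^2(P_t)$ by $O(1/L)$ on average. This gives the variance formula. ∎

## Appendix D. Proof of Theorem 4

Times outside $D<t\le T-D$ cost $O(D)$. Rounding $z_t$ to the grid costs $O(1)$ and adds no transitions.

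For the remaining times, let $\mathbb E'$ denote expectation given $W_{\le t-2D}$. This information determines the weights used at time $t$. By Theorem 1 and (M), for a suitable constant $v\ge\log^2d$,
$$\mu_t:=\mathbb E'y_t=i_t+O(\beta_t+1/T),\qquad\mathbb E'(y_t-A_t)^2\le v.$$

Fix a residue class. Since $A_t$ is the weighted mean, the terms linear in $x$ cancel in the total weight. Also $\mathbb E'x^2\le\gamma^2v(z-A_t)^2$, and sharing preserves the total. The expected total weight is therefore at most one.

We have $q_t(z)\ge1/2$, and $\log(1+x+x^2)\ge x-x^2$ for all real $x$. Hence
$$\mathbb E'\log q_t(z)\ge\gamma(z-A_t)(\mu_t-A_t)-3\gamma^2v(z-A_t)^2\ge\frac\gamma4(z-A_t)^2-\frac\gamma2(z-\mu_t)^2.$$

Following the sequence $z_t$ through the sharing steps shows that the final total weight is at least $T^{-C(m+1)}\prod_tq_t(z_t)$. Take logarithms and use Jensen's inequality. With sums over the residue class,
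$$\mathbb E\sum_t(z_t-A_t)^2\le C(m+1)\log T+2\,\mathbb E\sum_t(z_t-\mu_t)^2.$$
Adding the $3D$ classes and using the triangle inequality proves the bound. If changes are at least $C\log T$ apart, then $\sum_t\beta_t^2=O(1)$, and taking $z_t=i_t$ gives the last statement. ∎
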